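\documentclass[fleqn]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\SB}{\mathsf{sb}}
\newcommand{\CAN}{\mathsf{can}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\FF}{\mathbb{F}}
\newtheorem{observation}{Observation}

\title{Color Order and the Resolution Complexity of Off-Diagonal
  Ramsey Formulas with Symmetry Breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  The Ramsey numbers $R(t,3,3)$ and $R(3,3,t)$ are equal, but a
  lexicographic symmetry break treats the two coloring problems
  differently. This paper asks whether the order of the colors affects
  the size of the shortest resolution proof. We answer this when one
  clique size $t$ grows, the others are fixed, and the number of
  vertices is the Erd\H{o}s--Szekeres bound, of order $t^D$. Without
  symmetry breaking the shortest proof has size $2^{t^{D+o(1)}}$. If
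  the rows of the adjacency matrix are required to be sorted and the
  color of the large clique comes first, the size drops to
  $2^{t^{D-1+o(1)}}$ for $D\geq 3$, and to a polynomial for $(t,3)$.
  If any other color comes first it remains $2^{t^{D+o(1)}}$, even
  under the complete row-wise lexicographic symmetry break. The lower
  bounds also hold when the number of vertices is the Ramsey number
  itself.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper measures what symmetry breaking contributes to proofs of
upper bounds on Ramsey numbers. Let $r=(r_1,\ldots,r_k)$. To show that
$R(r)\leq n$ with a SAT solver, one refutes a formula which says that
the edges of $K_n$ have been colored with no $K_{r_c}$ in color $c$,
for any $c$. The work of a clause learning solver amounts to a
resolution refutation. Codish, Frank, Itzhakov and Miller~\cite{CFIM}
used SAT solving to prove that $R(4,3,3)=30$. One of their tools is
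the symmetry break of~\cite{CMPS}, extended to several colors: the
colors are written as $1,\ldots,k$ and the rows of the adjacency
matrix must be in lexicographic order. The same constraint is used in
the certified computations of $R(3,8)$ and $R(3,9)$~\cite{LDBG}.

This constraint depends on a choice that the coloring problem does
not, namely how to number the colors. The instances $(4,3,3)$ and
$(3,3,4)$ describe one problem, but with the symmetry break they give
different formulas. \emph{Does it matter which color comes first?}

We show that asymptotically it matters a great deal. Let one clique
size $t$ grow while the others stay fixed and at least $3$.
Table~\ref{tab:main} illustrates the results, which are stated in full
as Theorems~\ref{thm:upper} and~\ref{thm:lower}. If the color of the
large clique is first, sorting the rows removes one factor of $t$ from
the exponent, up to logarithms. For $(t,3)$ it even gives a proof of
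polynomial size. If another color is first, the power of $t$ in the
exponent does not change. This remains so when we add \emph{every}
clause that holds for all lexicographically least matrices. So a
partial symmetry break with one order of the colors can be
exponentially stronger than the complete one with another.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
~Clique sizes & ~no symmetry break~ & ~sorted rows~\\
\hline\hline
~$(t,3)$ & $2^{t^{2+o(1)}}$ & $O(t^5)$\\
~$(3,t)$ & $2^{t^{2+o(1)}}$ & $2^{t^{2+o(1)}}$\\
\hline
~$(t,3,3)$ & $2^{t^{3+o(1)}}$ & $2^{t^{2+o(1)}}$\\
~$(3,t,3)$ and $(3,3,t)$~ & $2^{t^{3+o(1)}}$ & $2^{t^{3+o(1)}}$\\
\hline
~$(t,s)$, fixed $s\geq4$ & $2^{t^{s-1+o(1)}}$ & $2^{t^{s-2+o(1)}}$\\
~$(s,t)$, fixed $s\geq4$ & $2^{t^{s-1+o(1)}}$ & $2^{t^{s-1+o(1)}}$\\
\hline
\end{tabular}
\smallskip
\caption{Size of the shortest resolution refutation as $t\to\infty$,
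  when the number of vertices is the Erd\H{o}s--Szekeres bound.}
\label{tab:main}
\end{table}

Krishnamurthy and Moll~\cite{KM} proposed Ramsey formulas as hard
examples in 1981. Kraj\'{\i}\v{c}ek~\cite{Kra} proved in 2011 an
exponential lower bound for $(t,t)$ on $R(t,t)$ vertices, even for
bounded-depth Frege proofs. Pudl\'ak~\cite{Pud} proved in 2012 a
resolution lower bound of $2^{n^{1/4-o(1)}}$ for $(t,t)$ on $n=4^t$
vertices. The closest earlier work is that of Carlucci, Galesi and
Lauria~\cite{CGL}, who gave a resolution lower bound for a family of
off-diagonal formulas. These results do not involve symmetry breaking,
and as far as we know the matching bounds in Table~\ref{tab:main} are
new already without it. On the experimental side, it is known that the
ordering used in a symmetry break affects solving time~\cite{NW}, and
that lexicographic constraints make $(3,7)$ on 23 vertices easy to
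refute~\cite{ACH}.

Section~\ref{sec:prelim} defines the formulas and states the results.
The proof then has three steps. Section~\ref{sec:upper} gives the
first, the upper bounds. Sections~\ref{sec:host} and~\ref{sec:place}
give the second, a general lower bound for formulas whose clauses can
be satisfied a few at a time by mapping vertices into a smaller Ramsey
coloring. That coloring is adapted from the recent construction of
Brada\v{c}~\cite{Bra}. Sections~\ref{sec:embed} and~\ref{sec:wrong}
give the third. There we fix the first rows of the matrix so that the
symmetry break holds automatically and the remaining problem is still
hard. Section~\ref{sec:conclude} concludes.

\section{Preliminaries and Notation}\label{sec:prelim}

Logarithms are in base 2 and $[n]=\{1,\ldots,n\}$. A coloring assigns
a color in $[k]$ to each edge of a complete graph. We identify a
coloring on $[n]$ with its symmetric adjacency matrix $A$, which has
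zero diagonal. The number $k\geq2$ is fixed.

\begin{definition}[\textbf{Ramsey formula}]
  The formula $\varphi_{r;n}$ has a variable $x_{e,c}$ for each edge
  $e$ of $K_n$ and each $c\in[k]$. For each $e$ it has the clauses
  $\bigvee_c x_{e,c}$ and $\bar x_{e,c}\lor\bar x_{e,c'}$ for
  $c\neq c'$. For each $c$ and each set $I$ of $r_c$ vertices it has
  the \emph{clique clause} $\bigvee_{e\subseteq I}\bar x_{e,c}$.
\end{definition}

\begin{definition}[\textbf{sorted rows}~\cite{CMPS,CFIM}]
  A coloring has \emph{sorted rows} if, for all $i<j$, row $i$ is
  lexicographically at most row $j$ when positions $i$ and $j$ are
  left out. The formula $\SB_n$ is the following standard encoding of
  this condition. For $i<j$ and $\ell\notin\{i,j\}$, a variable
  $y_{ij\ell}$ indicates that the rows agree before position $\ell$.
  It is asserted by a unit clause for the first such $\ell$, and the
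  other clauses are
  \[
    \bar y_{ij\ell}\lor\bar x_{i\ell,c}\lor\bar x_{j\ell,c'}
    \quad(c>c'),
    \qquad
    \bar y_{ij\ell}\lor\bar x_{i\ell,c}\lor\bar x_{j\ell,c}
    \lor y_{ij\ell^+},
  \]
  where $\ell^+$ is the next position outside $\{i,j\}$, if there is
  one.
\end{definition}

\begin{definition}[\textbf{complete symmetry break}]
  A \emph{relabeling} permutes the vertices and permutes colors that
  have equal $r_c$. A coloring is \emph{canonical} if its matrix, read
  row by row, is lexicographically least among its relabelings. The
  formula $\CAN_{r;n}$ consists of all clauses in the variables
  $x_{e,c}$ that every canonical coloring satisfies.
\end{definition}

Canonical colorings need not be Ramsey colorings. The formula
$\CAN_{r;n}$ contains every clause that a canonicity test for this
order could supply during search, as in SAT modulo
symmetries~\cite{KS}. The following fact, from~\cite{CMPS}, is
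immediate from the symmetry of $A$.

\begin{observation}\label{obs:swap}
  Let $i<j$, and let $\ell$ be the first position outside $\{i,j\}$
  where rows $i$ and $j$ differ. When vertices $i$ and $j$ are
  exchanged, the first entry to change lies in row $\min(i,\ell)$, and
  it changes from $A_{i,\ell}$ to $A_{j,\ell}$. In particular,
  canonical colorings have sorted rows.
\end{observation}

Resolution derives $C\lor C'$ from $C\lor x$ and $C'\lor\bar x$. We
write $\Res(\psi)$ for the least number of clauses in a derivation of
the empty clause from $\psi$. Unused clauses of $\psi$ are not
counted. It is standard that allowing weakening does not decrease
$\Res(\psi)$, and that assigning values to variables does not increase
it.

Let $r^{-c}$ be $r$ with entry $c$ reduced by one. The
Erd\H{o}s--Szekeres bound~\cite{ES} is $R(r)\leq N(r)$, where $N(r)=1$
if some entry of $r$ is $1$, and otherwise
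\begin{equation}\label{eq:ES}
  N(r)=2+\sum_{c=1}^k\bigl(N(r^{-c})-1\bigr).
\end{equation}
For example, $N(t,3)=N(3,t)=t(t+1)/2$.

Throughout, one color $b$, called \emph{blue}, has $r_b=t$. The other
entries $r_c\geq3$ are fixed, implicit constants may depend on them,
and
\[
  D=1+\sum_{c\neq b}(r_c-2).
\]
Induction on~(\ref{eq:ES}) gives $N(r)=O(t^D)$, also if some of the
fixed entries equal $2$. In our setting $D=2$ only for $(t,3)$ and
$(3,t)$.

\begin{theorem}[\textbf{upper bounds}]\label{thm:upper}
  Let $n\geq N(r)$.
  \begin{enumerate}
  \item[(a)] $\Res(\varphi_{r;n})\leq 2^{O(t^D)}$.
  \item[(b)] If $b=1$ then
    $\Res(\varphi_{r;n}\land\SB_n)\leq 2^{O(t^{D-1})}$. For $r=(t,3)$
    the bound improves to $O(t^5)$.
  \end{enumerate}
\end{theorem}

\begin{theorem}[\textbf{lower bounds}]\label{thm:lower}
  For every $\gamma>0$ there is a constant $\gamma'$ such that the
  following hold for all large $t$ and all $n$ with
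  $R(r)\leq n\leq t^D(\log t)^\gamma$.
  \begin{enumerate}
  \item[(a)] $\log\Res(\varphi_{r;n})\geq t^D/(\log t)^{\gamma'}$.
  \item[(b)] If $b=1$ and $D\geq3$ then
    $\log\Res(\varphi_{r;n}\land\SB_n)\geq t^{D-1}/(\log t)^{\gamma'}$.
  \item[(c)] If $b\neq1$ then
    $\log\Res(\varphi_{r;n}\land\SB_n\land\CAN_{r;n})
      \geq t^D/(\log t)^{\gamma'}$.
  \end{enumerate}
\end{theorem}

Both theorems apply to $n=N(r)$, which gives Table~\ref{tab:main}. In
this range $\varphi_{r;n}\land\SB_n$ has $2^{O(t\log t)}$ clauses, so
the lower bounds are superpolynomial in its size.

\section{Symmetry Breaking: Short Proofs when Blue is First}
\label{sec:upper}

A \emph{case} is a set $\Gamma$ of statements ``edge $e$ has color
$c$''. To \emph{refute} it is to derive the clause $\neg\Gamma$ made
of the corresponding literals $\bar x_{e,c}$. To \emph{split} on an
edge is to replace a case by its $k$ extensions to that edge. Once
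these are refuted, the original case is refuted in $O(1)$ further
steps.

\begin{lemma}\label{lem:plain}
  If all entries of $r'$ are at least $2$ and $N=N(r')$, then
  $\Res(\varphi_{r';N})\leq 2^{O(N)}$, where the constant depends only
  on $k$.
\end{lemma}

\begin{proof}
  Consider disjoint sets $T_1,\ldots,T_k,U\subseteq[N]$ with
  $|T_c|<r'_c$ and $|U|=N(r'_1-|T_1|,\ldots,r'_k-|T_k|)$. Associate
  with them the case which says, for every $c$, that all edges from
  $T_c$ to $T_c\cup U$ have color $c$. There are at most $(k+2)^N$
  such cases, and we refute them in decreasing order of $\sum|T_c|$.

  If some $|T_c|=r'_c-1$, then $|U|=1$ and the case contradicts a
  clique clause. Otherwise choose $v\in U$ and split on all edges from
  $v$ to $U\setminus\{v\}$, in $O(k^N)$ steps. By~(\ref{eq:ES}), each
  outcome contains an already refuted case in which $v$ has moved to
  some $T_c$. The last case to be refuted is the empty one.\qed
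\end{proof}

Lemma~\ref{lem:plain} gives Theorem~\ref{thm:upper}(a). The expense in
its proof is that $U$ can be any set. With sorted rows, the common
neighborhood of the first few vertices in color 1 is an interval.

\begin{proof}[of Theorem~\ref{thm:upper}(b)]
  For $0\leq i\leq t-1$ put $r(i)=(t-i,r_2,\ldots,r_k)$ and
  $n_i=i+N(r(i))$. Then $n_0=N(r)\leq n$ and $n_{t-1}=t$.
  By~(\ref{eq:ES}), for $i\leq t-2$,
  \begin{equation}\label{eq:gap}
    n_i-n_{i+1}=\sum_{c\geq2}\bigl(N(r(i)^{-c})-1\bigr).
  \end{equation}
  Let $\Gamma_i$ say that every edge $uv$ with $u\leq i$ and
  $u<v\leq n_i$ has color 1. Then $\neg\Gamma_{t-1}$ is a clique
  clause and $\neg\Gamma_0$ is empty. We derive $\neg\Gamma_i$ from
  $\neg\Gamma_{i+1}$.

  Let $i+2\leq v<n_i$. Under $\Gamma_i$, rows $v$ and $v+1$ both begin
  with $i$ ones. So $O(t)$ steps with the clauses of $\SB_n$ give, for
  all $c>c'$,
  \[
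    \neg\Gamma_i\lor\bar x_{\{i+1,v\},c}\lor\bar x_{\{i+1,v+1\},c'}.
  \]
  Starting from $\Gamma_i$, split on the edges from $i+1$ to
  $i+2,\ldots,n_i$ in this order. Use the clauses just derived to
  close a branch as soon as the color decreases. This takes $O(n_0^k)$
  steps and leaves $O(n_0^{k-1})$ cases $\Gamma$, one for each
  nondecreasing sequence of colors.

  If $\Gamma$ gives color 1 to the edge from $i+1$ to $n_{i+1}$, then
  it contains $\Gamma_{i+1}$. Otherwise all edges from $i+1$ to
  $n_{i+1},\ldots,n_i$ have colors at least 2. By~(\ref{eq:gap}), some
  color $c\geq2$ then joins $i+1$ to a set $U$ of $N(r(i)^{-c})$ of
  these vertices. Take a refutation of the Ramsey formula for
  $r(i)^{-c}$ on $U$, and add the literals of $\neg\Gamma$ to every
  clause. A clique in $U$ of color 1 extends by the vertices of $[i]$,
  and one of color $c$ extends by $i+1$. So every initial clause
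  becomes a weakening of a clause of $\varphi_{r;n}$, and $\Gamma$ is
  refuted.

  By Lemma~\ref{lem:plain}, each of these polynomially many
  refutations has size $2^{O(t^{D-1})}$. For $r=(t,3)$ the formula on
  $U$ is $\varphi_{(t-i,2);t-i}$, which unit propagation refutes in
  $O(t^2)$ steps. Then each $i$ costs $O(t^4)$ steps.\qed
\end{proof}

\section{Host Colorings}\label{sec:host}

The lower bounds need a large Ramsey coloring whose edges are evenly
distributed. We use the construction of Brada\v{c}~\cite{Bra} with an
independent random copy for each color, following~\cite{AR,HW}. We
restrict it to affine coordinates in order to obtain a partition into
cells.

Let $s\geq3$ and let $q$ be prime. A \emph{flag} of dimension $s$ is a
pair $(\alpha,\beta)$ of vectors in $\FF_q^s$ with $\alpha_s=1$,
$\beta_1=1$ and $\alpha\cdot\beta=0$. The coordinates
$\alpha_2,\ldots,\alpha_{s-1}$ and $\beta_2,\ldots,\beta_s$ are free
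and determine $\alpha_1$, so there are $q^{2s-3}$ flags. There is an
\emph{arc} $(\alpha,\beta)\to(\alpha',\beta')$ if
$\alpha\cdot\beta'=0$ and $\alpha'\cdot\beta\neq0$. Put
$\tau(q)=\lceil q\log^2q\rceil$. The next estimate is due to
Brada\v{c}, and Appendix~\ref{app} includes a proof.

\begin{lemma}\label{lem:count}
  For fixed $s\geq 3$, at most $(O(q^{s-1}))^{\tau(q)}$ sequences of
  $\tau(q)$ flags have no arc from an earlier term to a later one.
\end{lemma}

\begin{lemma}[\textbf{hosts}]\label{lem:host}
  Fix a color $c^*\neq b$. For every large prime $q$ there is a
  coloring $H$ on $q^D$ vertices, partitioned into $q$ \emph{cells},
  with these properties.
  \begin{enumerate}
  \item[(H1)] For $c\neq b$ there is no $K_{r_c}$ in color $c$. No
    cell contains a $K_{r_{c^*}-1}$ in color $c^*$.
  \item[(H2)] There is no blue $K_{\tau(q)}$.
  \item[(H3)] Every cell has between $q^{D-1}/2$ and $2q^{D-1}$
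    vertices.
  \item[(H4)] Let $\Lambda,\Lambda'$ both be the whole vertex set or,
    if $D\geq3$, both be cells. Let $c\neq b$. Every vertex of
    $\Lambda$ is joined in color $c$ to a fraction of $\Lambda'$
    between $1/(2q)$ and $2/q$. The only exception is when
    $\Lambda=\Lambda'$ is a cell, $c=c^*$ and $r_c=3$, and then there
    are no such edges.
  \end{enumerate}
\end{lemma}

\begin{proof}
  For each $h\in[q^D]$ and each $c\neq b$, choose independently a
  uniform flag of dimension $r_c$, called the $c$-flag of $h$. For
  $h<h'$, give the edge $hh'$ the least color $c$ for which there is
  an arc from the $c$-flag of $h$ to that of $h'$. If there is none,
  color it blue. Cell $j\in\FF_q$ consists of the vertices whose
  $c^*$-flag has $\beta_2=j$.

  For (H1), suppose that $s$ pairs $(\alpha^i,\beta^i)$ of nonzero
  vectors in $\FF_q^s$ satisfy $\alpha^i\cdot\beta^\ell=0$ exactly
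  when $i\leq\ell$. The vector $\alpha^{i+1}$ shows that $\beta^i$ is
  outside the span of $\beta^{i+1},\ldots,\beta^s$. So the $\beta^i$
  form a basis, and $\alpha^1$ is orthogonal to all of them, which is
  impossible. A $K_s$ in color $c$, with $s=r_c$, would give such
  pairs. For $c=c^*$, so would a $K_{s-1}$ in cell $j$, preceded by
  the pair $((j,-1,0,\ldots,0),(0,\ldots,0,1))$.

  For (H2), write $\tau=\tau(q)$. By Lemma~\ref{lem:count} the
  expected number of blue copies of $K_\tau$ is at most
  \[
    \binom{q^D}{\tau}\prod_{c\neq b}\bigl(O(q^{2-r_c})\bigr)^\tau
    \leq\bigl(O(q/\tau)\bigr)^\tau=o(1).
  \]

  For (H3) and (H4), fix a flag $(\alpha,\beta)$ and let
  $(\alpha',\beta')$ be random. With $\delta=\beta'-\beta$ we have
  \[
    \alpha\cdot\beta'=\delta_s+\sum_{i=2}^{s-1}\alpha_i\delta_i,
    \qquad
    -\alpha'\cdot\beta=\delta_s+\sum_{i=2}^{s-1}\alpha'_i\delta_i .
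  \]
  Given any nonzero value of $(\delta_2,\ldots,\delta_{s-1})$, these
  two quantities are independent and uniform. Each of the two possible
  arcs then has probability $(q-1)/q^2$. The value zero has
  probability at most $1/q$. This remains true conditional on
  $\beta'_2=j$, unless $s=3$ and $j=\beta_2$.

  Hence, given the flags of $h$, the edge $hh'$ has color $c\neq b$
  with probability $(1+o(1))/q$. Outside the exceptional case, this
  also holds conditional on the cell of $h'$. Different vertices $h'$
  are independent. All the cell sizes and degrees in question
  therefore have mean $\Omega(q)$, where for degrees into a cell we
  use $D\geq3$. By the Chernoff bound, with probability $1-o(1)$ all
  of these polynomially many counts are within a factor $1+o(1)$ of
  their means.\qed
\end{proof}

\section{Placements: A General Lower Bound}\label{sec:place}

Fix a host $H$ with $q$ large and $q^D\leq n$, a set $V$ of at most
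$n$ vertices, and a graph $B$ on $V$. Each $v\in V$ has a \emph{list}
$\Lambda_v$ of vertices of $H$. We allow two kinds of list assignment:
\begin{itemize}
\item every list is the whole vertex set of $H$; or
\item $D\geq3$, every list is a cell, and each cell is the list of at
  most $2n/q$ vertices.
\end{itemize}
Let $\mu$ be the least size of a list, and put
\[
  \theta=q^D/(4n),\qquad L=\lceil\log n\rceil+1 .
\]

\begin{definition}[\textbf{placement}]
  A \emph{placement} is a partial map $f$ on $V$ with
  $f(v)\in\Lambda_v$. It is \emph{light} if it takes no value more
  than $L$ times. It defines a coloring $A_f$ on all of $V$. If $f(u)$
  and $f(v)$ are defined and distinct and $uv\notin B$, then $uv$ has
  the color of $f(u)f(v)$ in $H$. All other edges are blue.
\end{definition}

\begin{lemma}[\textbf{main lemma}]\label{lem:main}
  Let $t\leq\mu/8$, and let $\psi$ be an unsatisfiable CNF in the
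  variables $x_{e,c}$ with $e\subseteq V$. Suppose that each clause of
  $\psi$ has a set $I$ of at most $t$ vertices such that $A_f$
  satisfies the clause for every light placement $f$ with
  $I\subseteq\dom f$. Then
  \[
    \log\Res(\psi)=\Omega(\theta^3\mu/\log n).
  \]
\end{lemma}

We will walk through a refutation from the empty clause to an initial
clause, carrying a placement that falsifies the current clause. Part
of the placement is chosen at random in advance, as in the restriction
method~\cite{BP,Pud}. Mapping into a smaller Ramsey coloring goes back
to~\cite{KM,Kra}.

The difficulty here is that nearly all edges of $H$ are blue. A
literal saying that an edge is not blue is rarely satisfied by chance,
so a clause may mention every vertex and still survive the random
choice. We cannot place all of these vertices. Instead we place a
small set $X$ determined by the clause, and then the set $Y$ of
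vertices whose lists have been depleted by the images of $X$.
Measuring a vertex by how much of its list is excluded is in the
spirit of Razborov's pseudo-width~\cite{Raz}.

\begin{proof}
  Fix a refutation, without weakening, with at most $S$ clauses, where
  $S\geq2$. Put
  \[
    p=2k/q,\quad d=\lfloor 1/(4p)\rfloor,\quad
    w=\lambda\theta^{-2}\log S,\quad W=\lambda\theta^{-1}w\log n,
  \]
  where $\lambda$ is a sufficiently large constant. It suffices to
  obtain a contradiction from
  \begin{equation}\label{eq:small}
    2(w+W)+2\leq\mu/8 .
  \end{equation}

  \paragraph{\bf step 1: the sets $X$ and $Y$.}
  Let $C$ be a clause. A pair $(h,h')\in\Lambda_u\times\Lambda_v$
  \emph{hits} $C$ at $uv$ if placing $u$ at $h$ and $v$ at $h'$ gives
  $uv$ a color that makes a literal of $C$ on this edge true. In that
  case we also say that placing $u$ at $h$ \emph{excludes} $h'$ from
  $\Lambda_v$. A placement \emph{misses} $C$ if it produces no hit at
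  an edge inside its domain.

  Call $uv$ \emph{hard} if coloring it blue makes a literal of $C$
  true. Call it \emph{soft} if it is not hard and some pair hits $C$
  at it. By (H4), wherever $u$ is placed, the fraction of $\Lambda_v$
  that it excludes is at least $1-p\geq1/2$ if $uv$ is hard, is
  between $1/(2q)$ and $p$ if $uv$ is soft, and is zero otherwise.

  Choose a maximal matching $M$ of hard edges. Choose also a set $F$
  of soft edges that is maximal subject to having all degrees at most
  $d$. Let $X(C)$ consist of the endpoints of $M$ and the vertices of
  degree $d$ in $F$. By maximality:
  \begin{quote}
    $(*)$\quad Every hard edge meets $X(C)$, and every vertex outside
    $X(C)$ has fewer than $d$ soft edges to vertices outside $X(C)$.
  \end{quote}
  For a placement $g$ defined on all of $X(C)$, let $Y(C,g)$ be the
  set of $v\notin X(C)$ for which the images of $X(C)$ together
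  exclude at least a quarter of $\Lambda_v$. It depends only on the
  restriction of $g$ to $X(C)$.

  \paragraph{\bf step 2: a random placement.}
  We claim that there is a placement $a$, taking no value more than
  $L-1$ times, such that for every clause $C$ of the refutation:
  \begin{enumerate}
  \item[(i)] if $a$ misses $C$, then $|X(C)|\leq w$;
  \item[(ii)] if $f$ extends $a$, misses $C$ and is defined on $X(C)$,
    then $|Y(C,f)|\leq W$.
  \end{enumerate}
  Independently for each $v$, with probability $\theta$ let $a(v)$ be
  uniform in $\Lambda_v$, and otherwise leave it undefined. By (H3),
  each vertex of $H$ has at most one preimage in expectation. So the
  probability that some value is taken $L$ times is at most
  $n/L!=o(1)$.

  For (i), let $|X(C)|>w$. Then $|M|>w/4$ or $|F|>wd/4$. In the first
  case the edges of $M$ are hit independently, and $a$ misses $C$ with
  probability at most $(1-\theta^2/2)^{w/4}$.

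  In the second case, partition $V$ into $U_1$ and $U_2$ so that the
  set $F'$ of edges of $F$ between them has size at least $wd/8$.
  Reveal $a$ on $U_1$, one vertex at a time. For $v\in U_2$ let
  $\varepsilon(v)$ be the fraction of $\Lambda_v$ excluded so far
  through edges of $F'$. Always $\varepsilon(v)\leq dp\leq1/4$. Put
  $Z=\sum_{v\in U_2}\varepsilon(v)$.

  Revealing a vertex $u$ of degree $d_u$ in $F'$ increases $Z$ by some
  $\xi$ with $0\leq\xi\leq dp\leq1/4$. For each $F'$-neighbor $v$ of
  $u$, every element of $\Lambda_v$ forms a hit with at least a
  fraction $1/(2q)$ of $\Lambda_u$. So each element not yet excluded
  becomes excluded with probability at least $\theta/(2q)$.
  Conditional on the past, we obtain
  $\mathbb{E}\,\xi\geq3\theta d_u/(8q)$, and hence
  \[
    \mathbb{E}\exp(-\theta\xi)\leq1-\tfrac12\theta\,\mathbb{E}\,\xi
    \leq\exp\bigl(-3\theta^2d_u/(16q)\bigr).
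  \]
  Once $U_1$ is revealed, $a$ misses $C$ with probability at most
  $\prod_{v\in U_2}(1-\theta\varepsilon(v))\leq\exp(-\theta Z)$. Since
  $d=\Omega(q)$, the overall probability is at most
  \[
    \mathbb{E}\exp(-\theta Z)\leq\exp\bigl(-3\theta^2|F'|/(16q)\bigr)
    =\exp\bigl(-\Omega(\theta^2w)\bigr).
  \]
  A union bound over the clauses shows that (i) fails with probability
  at most $1/4$.

  For (ii), fix $C$ with $|X(C)|\leq w$ and a placement $g$ with
  domain $X(C)$ and $|Y(C,g)|>W$. Independently for each
  $v\in Y(C,g)$, with probability at least $\theta/4$ the value $a(v)$
  is defined and excluded by $g$. If this happens for some $v$, no
  common extension of $a$ and $g$ misses $C$. There are at most $Sn^w$
  pairs $(C,g)$, and $Sn^w\exp(-\theta W/4)\leq1/4$. Together with (i)
  this gives (ii), and the claim follows.

  \paragraph{\bf step 3: placing one more vertex.}
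  Fix such an $a$. If $f$ extends $a$, call the vertices of
  $\dom f\setminus\dom a$ \emph{extra}. Say that $f$ \emph{covers} $C$
  if it extends $a$, is injective on its extra vertices, misses $C$,
  and is defined on $X(C)\cup Y(C,f)$.

  Such an $f$ is light. Moreover $A_f$ falsifies $C$. Indeed, a hard
  edge has one end in $X(C)$ and the other in $X(C)\cup Y(C,f)$. So an
  edge not inside $\dom f$ is blue and not hard, while the edges
  inside $\dom f$ give no hit.

  Suppose that $f$ covers $C$ and has at most $\mu/4$ extra vertices,
  and let $v\notin\dom f$. The images of $X(C)$ exclude less than a
  quarter of $\Lambda_v$. By $(*)$, all other placed vertices together
  exclude a fraction at most $dp\leq1/4$. The images of extra vertices
  occupy at most another quarter. So $f$ can be extended to $v$ and
  still cover $C$.

  \paragraph{\bf step 4: the walk.}
  We maintain a clause $C$ of the refutation and a placement $f$ that
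  covers it with at most $w+W$ extra vertices. Initially $C$ is the
  empty clause and $f=a$.

  Suppose that $C$ was derived by resolving on $x_{uv,c}$. Use step 3
  to extend $f$ to $u$ and $v$. This determines the value of
  $x_{uv,c}$. Let $C'$ be the premise in which the resolved literal is
  false. Its other literals belong to $C$, so every further extension
  of $f$ that misses $C$ also misses $C'$. In particular $a$ misses
  $C'$, and $|X(C')|\leq w$ by (i). Extend $f$ to $X(C')$, still
  covering $C$. Then $|Y(C',f)|\leq W$ by (ii), and we extend $f$ to
  this set in the same way. There are never more than $2(w+W)+2$ extra
  vertices, so by~(\ref{eq:small}) step 3 applies throughout. Now
  delete the extra vertices outside $X(C')\cup Y(C',f)$. The result
  covers $C'$ with at most $w+W$ extra vertices.

  Eventually $C$ is a clause of $\psi$. Since $w+W+t\leq\mu/4$, we can
  extend $f$ to the set $I$ of this clause and still cover it. Then
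  $A_f$ both satisfies and falsifies $C$, a contradiction.\qed
\end{proof}

\section{Embeddings: A Lower Bound when Blue is First}\label{sec:embed}

In~\cite{CFIM}, part of the adjacency matrix is filled in to make the
search easier. We fill in part of it to satisfy the symmetry break.
Let $E$ be an initial segment of $[n]$ and $V=[n]\setminus E$. An
\emph{embedding} $\rho$ colors all edges that meet $E$. For a
placement $f$ on $V$, write $\rho+A_f$ for the resulting coloring on
$[n]$.

\begin{lemma}\label{lem:embed}
  In the setting of Section~\ref{sec:place}, let $t\leq\mu/8$ and
  $n\geq R(r)$. Suppose that for every light placement $f$ the
  coloring $\rho+A_f$ satisfies the following.
  \begin{enumerate}
  \item[(E1)] It has no $K_{r_c}$ in any color $c\neq b$, and no blue
    $K_t$ inside $E\cup\dom f$.
  \item[(E2)] If $i<j$ and $j\in V$, then rows $i$ and $j$ differ at a
    position in $E\setminus\{i\}$.
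  \item[(E3)] It has sorted rows.
  \end{enumerate}
  Then $\log\Res(\varphi_{r;n}\land\SB_n)=\Omega(\theta^3\mu/\log n)$.
  If all these colorings are canonical, the same bound holds with
  $\CAN_{r;n}$ added.
\end{lemma}

\begin{proof}
  Assign the variables of edges meeting $E$ according to $\rho$. Set
  $y_{ij\ell}$ to true exactly when rows $i$ and $j$ agree at all
  positions before $\ell$ outside $\{i,j\}$. This value depends only
  on $\rho$: either both rows belong to $E$, or by (E2) their first
  difference lies in $E$.

  Now apply Lemma~\ref{lem:main} to the restricted formula. For a blue
  clique clause, let $I$ be the part of the clique in $V$. Every other
  clause is satisfied by $A_f$ for all light $f$, so we may take
  $I=\emptyset$.\qed
\end{proof}

From now on $R(r)\leq n\leq t^D(\log t)^\gamma$, so $L=O(\log t)$. The
primes chosen below exist by Bertrand's postulate. They satisfy
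$\tau(q)<t$, so their hosts are Ramsey colorings for $r$ and $q^D<n$.

\begin{proof}[of Theorem~\ref{thm:lower}(b)]
  Here blue is color 1. Take a host with $c^*=2$ and
  $t/(2\log^4t)\leq q\leq t/\log^4t$, and let $B$ be empty. Let $E$
  consist of disjoint sets $E_1,\ldots,E_q$ of size $L+1$. Divide the
  remaining vertices into sets $V_1,\ldots,V_q$ of size at most
  $2n/q$. The list of a vertex in $V_j$ is the $j$th cell.

  Give the vertices of $V_j$ distinct subsets of $E_j$ of size at
  least two, which we call their \emph{codes}. There are at least
  $2^{L-1}\geq n$ such subsets. The embedding joins each vertex to its
  code in color 2, and gives all other edges meeting $E$ color 1.
  Among the numberings that put $E$ first, choose one that makes the
  first $|E|$ rows lexicographically least. These rows depend only on
  the embedding.

  Let $f$ be light. A non-blue clique in $V$ maps injectively to a
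  clique of $H$ of the same color. A non-blue clique with an edge
  meeting $E$ has color 2, and consists of one vertex of some $E_j$
  and a clique in $V_j$. By (H1), neither kind is a forbidden clique.
  A blue clique in $E\cup\dom f$ has at most
  $|E|+L\tau(q)=O(t/\log t)$ vertices. This proves (E1).

  Two vertices of $V$ have different codes. For $i\in E$ and $j\in V$,
  row $i$ is constantly 1 on $E\setminus\{i\}$, and row $j$ has a 2
  there. This proves (E2), and shows that the latter pairs of rows are
  in order. If two rows of $E$, or two rows of $V$, were out of order,
  then by Observation~\ref{obs:swap} exchanging the two vertices would
  decrease the first $|E|$ rows. This proves (E3).

  Finally $\mu\geq q^{D-1}/2\geq8t$, because $D\geq3$, and $1/\theta$
  is bounded by a power of $\log t$. Lemma~\ref{lem:embed} gives the
  result.\qed
\end{proof}

\section{There is no Short Proof when Blue is not First}\label{sec:wrong}

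Above, the vertices of $V_j$ had common neighbors in color 2, which is
why we confined them to one cell and lost a factor of $t$. When color
1 is not blue, the lexicographic order proceeds along color 1 like a
breadth-first search. It can then reach a set $E$ of size
$t^{D-o(1)}$ before any vertex of $V$. With so many vertices
available, the codes hardly overlap and no cells are needed for $V$.

\begin{proof}[of Theorem~\ref{thm:lower}(c)]
  Take a host $H_1$ with $c^*=1$ and a prime $q_1$ satisfying
  $t/(2\log^3t)\leq q_1\leq t/\log^3t$. Put $m=q_1^D$ and
  $\kappa=\lceil n/m\rceil$, so that $\kappa$ is bounded by a power of
  $\log t$. Since $\tau(q_1)=O(t/\log t)$, ten copies of $H_1$ joined
  by blue edges form a Ramsey coloring for $r$. Hence $n>10m$.

  \paragraph{\bf step 1: the embedding.}
  Let $E=\{z\}\cup Q\cup P$, with the following parts.
  \begin{itemize}
  \item $P$ consists of three copies of $H_1$, with vertices $u_i$,
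    $u'_i$ and $u''_i$ for $i\in[m]$.
  \item $Q$ contains a \emph{center} for each of the $3q_1$ cells in
    $P$, joined to that cell in color~1. It also contains six further
    copies of one cell of $H_1$, with their colors.
  \item The vertex $z$ is joined to all of $Q$ in color 1.
  \end{itemize}
  Then $|E|\leq4m$, so the set $V$ of remaining vertices has more than
  $2m$ elements. Give them distinct codes, which are subsets of $P$.
  One code is $\{u_1\}$. Another $2m-1$ codes are the consecutive
  pairs in the sequence $u_1,u'_1,u_2,u'_2,\ldots,u_m,u'_m$. The rest
  are chosen among the $\kappa m\geq n$ triples
  \[
    \{u_i,u'_{i+j},u''_i\},\qquad i\in[m],\quad 0\leq j<\kappa,
  \]
  with indices modulo $m$. Join each vertex of $V$ to its code in
  color 1. All edges meeting $E$ that have not yet been colored are
  blue. This defines $\rho$.

  Let $B$ join two vertices of $V$ if their codes intersect. A vertex
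  of $P$ lies in at most $\kappa+2$ codes, so $B$ has chromatic number
  $O(\kappa)$. For the placements take a second host $H$, with $c^*=1$
  and $t/(2\kappa\log^5t)\leq q\leq t/(\kappa\log^5t)$. Every list is
  the whole vertex set of $H$. Let $f$ be any light placement.

  \paragraph{\bf step 2: cliques.}
  A clique in a color other than 1 and blue lies in $V$, in a copy of
  $H_1$, or in a copy of a cell. By (H1) it is not forbidden.

  Consider color 1. The neighborhood of $z$ is $Q$, and that of a
  center is a cell together with $z$, which is joined to this cell in
  blue. By (H1) these neighborhoods contain no $K_{r_1-1}$ in color 1.
  Within $P\cup V$, no triangle of color 1 meets both $P$ and $V$:
  two vertices of one code lie in different copies of $H_1$, and two
  vertices with intersecting codes are adjacent in $B$, so both kinds
  of pair are blue. Any remaining $K_{r_1}$ in color 1 would lie in
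  $V$ or in a single copy, contrary to (H1).

  A blue clique in $E$ has at most $1+3q_1+9\tau(q_1)=o(t)$ vertices.
  A blue clique in $\dom f$ splits into $O(\kappa)$ sets that span no
  edge of $B$, each of size at most $L\tau(q)$. So it too has $o(t)$
  vertices. This proves (E1).

  \paragraph{\bf step 3: the canonical order.}
  The vertex $z$ has degree at least $3q_1^{D-1}$ in color 1. Every
  other degree in a non-blue color is smaller. Indeed, it is at most
  $2q_1^{D-1}+\kappa+3$ for a vertex of $E$, and at most
  $3+2Lq^{D-1}=o(q_1^{D-1})$ for a vertex of $V$. So a relabeling that
  makes $\rho+A_f$ canonical keeps the name of color 1, puts $z$
  first, and puts $Q$ next. It also keeps the name of blue, as $t$ is
  large.

  On the positions $\{z\}\cup Q$, a row of $V$ is entirely blue. A row
  of $P$ is blue except for one entry $1<b$. By
  Observation~\ref{obs:swap}, all of $P$ therefore precedes all of
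  $V$. Call a relabeling \emph{proper} if it keeps color 1 and orders
  the parts as $z,Q,P,V$. We have shown that the canonical form of
  $\rho+A_f$ comes from a proper relabeling.

  Under a proper relabeling, the first $|E|$ rows depend only on
  $\rho$. Suppose that two proper relabelings give the same first
  $|E|$ rows. Then they differ by a symmetry of $\rho$ that preserves
  $P$, $V$ and color 1, and hence permutes the codes. It fixes $u_1$,
  the only code of size one. The codes of size two form a path
  starting at $u_1$, so it fixes every $u_i$ and $u'_i$. A code is
  determined by its size and its elements of these two types, so the
  symmetry fixes $V$ pointwise. It also fixes every color, since by
  (H4) all non-blue colors occur among the $u_i$. It is therefore an
  automorphism of $\rho+A_f$, and the two relabelings give the same
  full matrix.

  Choose a proper relabeling that minimizes the first $|E|$ rows. It
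  does not depend on $f$, and by the above it makes $\rho+A_f$
  canonical for every light $f$. Apply it, renaming the colors of $H$
  accordingly. This preserves (H1)--(H4) and (E1), and
  Observation~\ref{obs:swap} gives (E3).

  For (E2), a row of $V$ differs from the row of $z$ at any position
  in $Q$, and from a row of $Q$ at position $z$. It differs from a row
  of $P$ at the corresponding center, and from another row of $V$ at a
  position in $P$.

  Finally $\mu=q^D\geq8t$, and both $t/q$ and $1/\theta$ are bounded
  by powers of $\log t$. Lemma~\ref{lem:embed} gives the result.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}(a)]
  Reordering the colors only renames the variables of $\varphi_{r;n}$,
  so we may assume that $b\neq1$. Now apply part (c), since removing
  clauses cannot shorten the shortest refutation.\qed
\end{proof}

\section{Conclusion}\label{sec:conclude}

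For Ramsey formulas with one growing clique size, on the
Erd\H{o}s--Szekeres number of vertices, we have determined the
logarithm of the shortest resolution proof up to powers of $\log t$,
with and without sorted rows, for every order of the colors. Sorting
the rows lowers the power of $t$ exactly when the color of the large
clique is the least one. Of the three ways to write the family that
contains $R(4,3,3)$, the order $(t,3,3)$ used in~\cite{CFIM} is the
one that benefits. The results are asymptotic, and do not predict
solving times for $t=4$.

Three natural variations are not covered. We do not know whether the
complete symmetry break improves on sorted rows when blue is first and
$D\geq3$. We have not treated canonical forms that read the upper
triangle column by column. Finally, the degree matrices of~\cite{CFIM}
add cardinality constraints but sort only rows of equal degrees, so
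the proof in Section~\ref{sec:upper} does not apply to them. It would
be interesting to know whether they preserve the gain.

\appendix
\section{Counting Sequences of Flags}\label{app}

The argument is that of Brada\v{c}~\cite{Bra}, in the streamlined form
that appears in~\cite[Section~2]{Wang}.

\begin{proof}[of Lemma~\ref{lem:count}]
  Regard $\alpha$ and $\beta$ as points of the projective space of
  $\FF_q^s$. These points determine the flag. A subspace of dimension
  $j$ contains at most $2q^{j-1}$ points.

  Let $Z$ be a nonempty set of points. A uniform point is orthogonal
  to a given point with probability
  $\pi=(q^{s-1}-1)/(q^s-1)\geq1/(2q)$. It is orthogonal to two given
  points with probability $(q^{s-2}-1)/(q^s-1)\leq\pi^2$. So the
  number of points of $Z$ orthogonal to it has variance at most its
  mean. By Chebyshev's inequality, at most $16q^s/|Z|$ points are
  orthogonal to at most $|Z|/(4q)$ points of $Z$.

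  Build a sequence with no forward arc, term by term. For a point $z$,
  let $U(z)$ be the span of the $\beta'$ over all earlier terms
  $(\alpha',\beta')$ with $\alpha'\perp z$. Put
  $Z_j=\{z:\dim U(z)\leq j\}$. The next term $(\alpha,\beta)$ must
  have $\alpha\perp U(\beta)$. Let $j=\dim U(\beta)$, so that
  $j\leq s-1$ and $\beta\in Z_j$. Call the term \emph{cheap} if one of
  the following holds.
  \begin{enumerate}
  \item The point $\beta$ lies in $U(z)$ for at least $|Z_j|/(8q)$
    points $z\in Z_j$. By double counting there are at most $16q^j$
    such $\beta$, each with at most $2q^{s-j-1}$ choices of $\alpha$.
  \item The point $\alpha$ is orthogonal to at most $|Z_j|/(4q)$
    points of $Z_j$. There are at most $16q^s/|Z_j|$ such $\alpha$,
    each with at most $|Z_j|/(4q)$ choices of $\beta$.
  \end{enumerate}
  Summing over $j$, there are at most $36sq^{s-1}$ cheap choices for
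  each term.

  If the term is not cheap, at least $|Z_j|/(8q)$ points $z\in Z_j$
  have $\alpha\perp z$ and $\beta\notin U(z)$. For these points
  $\dim U(z)$ increases. At least $|Z_j|/(8sq)$ of them had the same
  dimension $i\leq j$, and these leave $Z_i\subseteq Z_j$. Thus one of
  the nonempty sets among $Z_0,\ldots,Z_{s-1}$ loses at least a
  fraction $1/(8sq)$ of its points. These sets never grow, so only
  $O(q\log q)$ terms are not cheap.

  Choose first the positions of these terms, and then all terms in
  order. With $\tau=\tau(q)\geq q\log^2q$, the number of sequences is
  at most
  \[
    2^\tau\,(36sq^{s-1})^\tau\,(q^{2s-3})^{O(q\log q)}
    =\bigl(O(q^{s-1})\bigr)^\tau .
  \]
  \qed
\end{proof}

\end{document}
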